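# When solvability implies bounded iterates in Dantzig–Wolfe decomposition of monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Luna, Sagastizábal and Solodov for Dantzig–Wolfe decomposition of variational inequalities assumes that the generated sequence is bounded. We prove boundedness for maximal monotone problems in two settings, without changing the method. In the first, the subproblems have a fixed proximal metric and summable errors. The mapping is either frozen at the master solution or, if it is Lipschitz continuous or a subdifferential, kept exact. Then the solutions of the unrelaxed master problems are bounded whenever the problem is solvable. The feasible set and the solution set may be unbounded, and the proximal weight is arbitrary. In the second setting, the subproblem constraints are polyhedral and the solution set is nonempty and bounded. This allows variable metrics, uniformly equicontinuous approximations and relaxed master problems. We deduce convergence to the solution set under a Slater or a polyhedrality condition. Examples show that some restriction on the subproblems is necessary, and that the first result fails in Hilbert space.

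**Keywords** variational inequality · Dantzig–Wolfe decomposition · maximal monotone operator · bounded iterates · nested convex sets

**Mathematics Subject Classification** 90C33 · 65K15 · 49M27

## 1 Introduction

Given a mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and a nonempty set $S=S_h\cap S_g$, the variational inequality $\mathrm{VI}(F,S)$ asks for

$$\bar x\in S\ \text{ and }\ \bar w\in F(\bar x)\quad\text{with}\quad \langle \bar w,z-\bar x\rangle\ge0\ \text{ for all } z\in S. \tag{1}$$

Here $S_g$ is closed and convex, and $S_h=\{x:h(x)\le0\}$, where $h:\mathbb R^n\to\mathbb R^q$ is convex and continuously differentiable. Throughout, $S_g\subset\operatorname{int}(\operatorname{dom}F)$, and $F$ is maximal monotone or single-valued and continuous. In both cases $F$ is outer semicontinuous and locally bounded on $S_g$ [13]. The solution set, which may be empty, is denoted by $S^*$.

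Dantzig–Wolfe decomposition [5] treats the two groups of constraints in turn. A subproblem over $S_g$ produces a new point, called a column. A master problem then solves (1) with $S_g$ replaced by the convex hull of the columns. Fuller and Chung [7,4] introduced this scheme for variational inequalities. Luna, Sagastizábal and Solodov [11] extended it to set-valued mappings, general approximations of the data, proximal regularization and inexact subproblems.

The main result of [11], Theorem 1 there, assumes that the master solutions, the multipliers and the subproblem solutions are all bounded. For uniformly strongly monotone subproblems and equicontinuous approximations, it concludes that accumulation points solve (1). When $S_g$ is unbounded, this leaves open whether the method has any accumulation point, even for a solvable monotone problem.

Later work treats approximate master problems [3] and quasi-variational inequalities [9]. The column generation principle of [10] and the Frank–Wolfe analysis for monotone problems in [8] concern compact sets. For convex minimization, [6] deals with unbounded sets through compact restrictions. We know of no earlier result that derives boundedness of the Dantzig–Wolfe iterates from monotonicity and solvability. The model for such a statement is Rockafellar's theorem [15] that the proximal point sequence is bounded exactly when a solution exists.

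We improve [11, Theorem 1] in three ways.

1. For maximal monotone $F$, we prove the counterpart of Rockafellar's theorem. It applies to the unrelaxed method with a fixed proximal metric, summable errors and retained columns, any additional columns being bounded. It covers the constant approximation of any such $F$, and the exact subproblem when $F$ is Lipschitz continuous or a subdifferential.
2. For maximal monotone $F$, polyhedral $S_g$ and nonempty bounded $S^*$, we prove boundedness for uniformly strongly monotone and uniformly equicontinuous subproblem mappings. Variable metrics, relaxed master problems and arbitrary additional columns are allowed.
3. For uniformly strongly monotone subproblems, under a Slater or a polyhedrality condition, we show that accumulation points are solutions with no boundedness assumption. Here $F$ may be nonmonotone. In the Slater case, equicontinuity is replaced by a weaker condition that admits exact set-valued subproblems.

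The first result is the main one. The usual Fejér argument does not apply to it. With the constant approximation, the subproblem is a projection step of arbitrary length, which can move away from every solution. We instead measure distances to a moving center that lies well inside the convex hull of the *future* master solutions. This compensates for most of the outward motion, and a volume estimate shows that the rest is negligible. The construction of the centers adapts the recursive slicing used by Bansal et al. [1] for chasing nested convex bodies. The volume estimate is of the kind familiar from cutting-plane methods [12].

Section 2 states the algorithms and the assumptions. Section 3 contains the analysis, which leads to Theorem 1 and Corollary 1. Section 4 gives examples of divergence.

We write $\mathcal N_D(x)$ for the normal cone to $D$ at $x$, and $h_+$ for the componentwise positive part of $h$. A vector $\bar\mu\ge0$ is a *multiplier* for $\bar x\in S$ if $\langle\bar\mu,h(\bar x)\rangle=0$ and $0\in F(\bar x)+h'(\bar x)^\top\bar\mu+\mathcal N_{S_g}(\bar x)$. By convexity of $h$, a point that has a multiplier solves (1).

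## 2 The algorithmic framework

The following two algorithms are those of [11]. Our $x^k,w^k,\mu^k,y^k$ are denoted there by $x_M^k,w_M^k,\mu_M^k,x_S^{k+1}$.

**Algorithm 1 (Dantzig–Wolfe decomposition)**

1. Take $x^0\in S$, with $h(x^0)<0$ unless $h$ is affine. Take $w^0\in F(x^0)$ and $\mu^0\ge0$, and set $k=0$.
2. **Subproblem.** Select approximations $F^k,H^k,\nu^k$ with
$$w^k\in F^k(x^k)\subset F(x^k),\qquad H^k(x^k)=h'(x^k),\qquad \nu^k(x^k)=\mu^k,$$
such that $T^k=F^k+[H^k]^\top\nu^k$ is maximal monotone and $\operatorname{dom}T^k\supset\operatorname{dom}F$. Select a positive semidefinite $Q_k$, and put $\hat F^k(x)=T^k(x)+Q_k(x-x^k)$. Find $y^k\in S_g$ and $v^k\in\hat F^k(y^k)$ satisfying, with an error $e^k$,
$$\langle v^k+e^k,z-y^k\rangle\ge0\quad\text{for all }z\in S_g. \tag{2}$$
3. **Master problem.** Select a finite set $X^{k+1}\subset S_g$ containing $x^0,y^0,\dots,y^k$. Solve $\mathrm{VI}(F,S_h\cap\operatorname{conv}X^{k+1})$, obtaining $x^{k+1}$, $w^{k+1}\in F(x^{k+1})$ and a multiplier $\mu^{k+1}$ for the $h$-constraint.
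4. Increase $k$ by one and return to Step 2.

**Algorithm 2 (Relaxed decomposition)** Start from any $x^0\in S_g$ and take positive parameters $\zeta_k\to+\infty$. Proceed as above, but in Step 3 solve
$$\mathrm{VI}\big(F+\zeta_k[h']^\top h_+,\ \operatorname{conv}X^{k+1}\big)$$
and set $\mu^{k+1}=\zeta_kh_+(x^{k+1})$.

In Algorithm 2 we have eliminated the slack variables using [11, Proposition 3]. Elements of $X^{k+1}$ other than $x^0,y^0,\dots,y^k$ are called *additional columns*. We always consider an infinite run.

Define
$$g^k=w^k+h'(x^k)^\top\mu^k,\qquad s^k=y^k-x^k,\qquad d^k=v^k+e^k-g^k,$$
$$\sigma_k(z)=\langle g^k,z-x^k\rangle,\qquad \Delta_k=\sigma_k(y^k).$$
The number $\Delta_k$ is the stopping quantity of [7,11]. For $k\ge1$, the master problem gives
$$\sigma_k\ge0\ \text{ on }\operatorname{conv}X^k,\qquad \langle\mu^k,h(x^k)\rangle\ge0. \tag{3}$$
The last product is zero in Algorithm 1 and equals $\zeta_{k-1}\|h_+(x^k)\|^2$ in Algorithm 2. By convexity of $h$,
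$$\sigma_k(z)+\langle\mu^k,h(x^k)\rangle\le\langle w^k,z-x^k\rangle+\langle\mu^k,h(z)\rangle\quad\text{for all }z. \tag{4}$$
If $F$ is monotone, it follows that
$$\sigma_k(z)+\langle\mu^k,h(x^k)\rangle\le\langle w^k,z-x^k\rangle\le\langle v,z-x^k\rangle\quad\text{for }z\in S,\ v\in F(z). \tag{5}$$

### 2.1 Inexact subproblems

Our first condition concerns regularization and errors.

**(A)** There are $\alpha>0$, $\Lambda\ge0$ and $0\le\varepsilon_k\to0$ such that
$$\langle d^k,s^k\rangle\ge\alpha\|s^k\|^2-\varepsilon_k\|s^k\|,\qquad \|e^k\|\le\Lambda\|s^k\|+\varepsilon_k .$$

This covers both error rules used in [11] to obtain solutions. It holds if the $\hat F^k$ are uniformly strongly monotone and $e^k\to0$. It also holds if the $Q_k$ are bounded and uniformly positive definite and $\|e^k\|\|s^k\|\le\beta\langle Q_ks^k,s^k\rangle$ for a fixed $\beta\in[0,1)$, with $e^k=0$ when $s^k=0$.

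Taking $z=x^k$ in (2) and then using (A), we obtain
$$-\Delta_k\ge\langle d^k,s^k\rangle\ge\alpha\|s^k\|^2-\varepsilon_k\|s^k\|. \tag{6}$$

### 2.2 Conditions on the approximations

To pass to limits, we use one of two conditions.

**(C)** (i) The multipliers $\mu^k$ are bounded along every subsequence along which the $x^k$ are bounded. (ii) If $(x^k,y^k,\mu^k)\to(\bar x,\bar x,\bar\mu)$ along a subsequence, then $\operatorname{dist}\big(v^k,F(\bar x)+h'(\bar x)^\top\bar\mu\big)\to0$ along it.

**(P)** The set $S_g$ is polyhedral and $\|v^k-g^k\|\le\omega(\|s^k\|)$ for all $k$, where $\omega$ is continuous at zero, $\omega(0)=0$, and $\sup_{t\ge0}\omega(t)/(1+t)<\infty$.

Part (i) of (C) is automatic when $h(x^0)<0$, because (3) and (4) give
$$\langle\mu^k,-h(x^0)\rangle\le\langle w^k,x^0-x^k\rangle .$$
Part (ii) holds under the assumptions of [11], namely that $\{Q_k\}$ is bounded and that $\{F^k\}$, $\{H^k\}$, $\{\nu^k\}$ are equicontinuous on compact sets. It remains true if $F^k=F$, by local boundedness and outer semicontinuity. That choice violates equicontinuity in the Hausdorff distance already for $F=\partial|\cdot|$.

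Condition (P) assumes nothing about multipliers. Suppose that $F$ is Lipschitz continuous on $\mathbb R^n$, $\{Q_k\}$ is bounded, $H^k\equiv h'(x^k)$ and $\nu^k\equiv\mu^k$. Then the constant, exact, Newton, Jacobi and Newton–Jacobi approximations of [11] all satisfy the inequality in (P) with a linear $\omega$.

### 2.3 Subproblems with a fixed metric

For general $S_g$ and $S^*$, we use the following rule.

**(R)** The sets $X^k$ are nested and $\sum_k\|e^k\|<\infty$. There are a closed ball $B$ containing all additional columns and a symmetric positive definite matrix $Q$ such that, whenever $y^k\notin B$,
$$Q_k=Q,\qquad \nu^k\equiv\mu^k,\qquad H^k\equiv h'(x^k)\ \text{ or }\ H^k=h'.$$
Moreover, one of the following two alternatives holds for all these $k$.

- **(R1)** $F=G+\partial\varphi$, with a fixed maximal monotone $G$ and a fixed closed proper convex $\varphi$. Writing $w^k=w_G^k+\xi^k$ with $w_G^k\in G(x^k)$ and $\xi^k\in\partial\varphi(x^k)$, we have $F^k=w_G^k+\partial\varphi$.
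- **(R2)** $F$ is single-valued and Lipschitz continuous on $S_g$, and $F^k=F$.

With $\varphi=0$, (R1) is the constant approximation of an arbitrary maximal monotone mapping. With $G=0$, it is the exact subproblem for nonsmooth convex minimization. If $F$ is monotone and affine with symmetric diagonal blocks, as in monotone quadratic games, its Jacobi approximation is also covered: absorb those blocks into $Q$.

Rule (R) places no restriction on the approximation when the new column lies in $B$. One may therefore try any approximation first, and fall back on (R1) only if the resulting column leaves a prescribed ball. The ball need not contain a solution.

## 3 Convergence analysis

### 3.1 Accumulation points

We first isolate the double-limit argument in the proof of [11, Theorem 1].

**Lemma 1** *If $\{a^k\}$ and $\{b^k\}$ are bounded sequences in $\mathbb R^m$ and $\langle a^l,b^k\rangle\ge0$ whenever $k<l$, then $\liminf_k\langle a^k,b^k\rangle\ge0$.*

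*Proof* Take a subsequence that attains the lower limit and along which $(a^k,b^k)\to(a,b)$. Letting first $l$ and then $k$ tend to infinity along it gives $\langle a,b\rangle\ge0$. □

The next lemma replaces a bound on the multipliers in the polyhedral case.

**Lemma 2** *Assume (A) and (P). Let $J$ be an infinite index set, and suppose that $F$ is monotone or that $\{x^k\}_{k\in J}$ is bounded. Then there are an infinite set $J'\subset J$ and a point $p$ such that $\|s^k\|=o(1+\|x^k\|)$ along $J'$ and*
$$\sigma_k(z)\ge\langle d^k,p-z\rangle\quad\text{for all }z\in S_g,\ k\in J'. \tag{7}$$

*Proof* A polyhedron has finitely many normal cones, so $\mathcal N_{S_g}(y^k)$ is constant on an infinite subset of $J$. Let $p$ be the column $y^k$ with the first index in this subset, and let $J'$ consist of the remaining indices.

For $k\in J'$, the vector $-(g^k+d^k)$ lies in the common normal cone, by (2). Hence
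$$\sigma_k(z)\ge\sigma_k(p)+\langle d^k,p-z\rangle\quad\text{for }z\in S_g, \tag{8}$$
with equality if $z=y^j$ and $j\in J'$. Since $p\in X^k$, we have $\sigma_k(p)\ge0$, which proves (7).

Suppose that $\|s^k\|\ge\epsilon(1+\|x^k\|)$ on an infinite subset of $J'$, for some $\epsilon>0$. On this subset, $1+\|y^k\|=O(\|s^k\|)$, and $\|d^k\|=O(\|s^k\|)$ by (A) and (P). Fix $z\in S$. By (4) in the bounded case and (5) in the monotone case, $\sigma_k(z)\le O(1+\|x^k\|)$. Thus (8) gives $0\le\sigma_k(p)\le O(\|s^k\|)$. The vectors
$$a^k=\frac{(\sigma_k(p),d^k)}{\|s^k\|},\qquad b^k=\frac{(1,p-y^k)}{\|s^k\|}$$
are therefore bounded, and $\langle a^l,b^k\rangle=\sigma_l(y^k)/(\|s^l\|\|s^k\|)$. By (3) and Lemma 1, $\liminf\Delta_k/\|s^k\|^2\ge0$ on the subset. This contradicts (6). □

**Proposition 1** *For Algorithm 1 or 2, assume (A) and either (C) or (P). If $x^k\to\bar x$ along an infinite set $J$, then $\bar x\in S^*$, and $\Delta_k\to0$ and $s^k\to0$ along $J$. Every accumulation point of $\{\mu^k\}_{k\in J}$ is a multiplier for $\bar x$.*

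*Proof* The argument applies to any infinite subset of $J$, so we may pass to subsequences freely.

Assume (C). Then $\mu^k$ and $g^k$ are bounded along $J$. So is $s^k$, by (6) and the inequality $-\Delta_k\le\|g^k\|\|s^k\|$. Lemma 1, applied to $(-\langle g^k,x^k\rangle,g^k)$ and $(1,y^k)$, gives $\liminf\Delta_k\ge0$. Now (6) and (A) yield $s^k\to0$, $\Delta_k\to0$ and $e^k\to0$.

We may assume that $\mu^k\to\bar\mu$ and, by (C)(ii), that $v^k\to\bar w+h'(\bar x)^\top\bar\mu$ with $\bar w\in F(\bar x)$. The limit of (2) is
$$-\bar w-h'(\bar x)^\top\bar\mu\in\mathcal N_{S_g}(\bar x).$$
Feasibility and complementarity pass to the limit in Algorithm 1. In Algorithm 2 they follow from $h_+(x^k)=\mu^k/\zeta_{k-1}\to0$ and $\langle\mu^k,h(x^k)\rangle=\|\mu^k\|^2/\zeta_{k-1}\to0$. Thus $\bar\mu$ is a multiplier and $\bar x\in S^*$.

Assume (P), and pass to the set $J'$ of Lemma 2. Then $s^k\to0$, and hence $d^k\to0$. By (6), and (7) with $z=y^k$, we get $\Delta_k\to0$. We may assume that $w^k\to\bar w\in F(\bar x)$. For $z\in S$, (4) and (7) give
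$$\langle w^k,z-x^k\rangle\ge\langle d^k,p-z\rangle+\langle\mu^k,h(x^k)\rangle. \tag{9}$$
The last term is thus bounded. In Algorithm 2 this forces $h_+(x^k)\to0$, so $\bar x\in S$ for both algorithms. The limit of (9) shows that $\bar x\in S^*$, and the choice $z=\bar x$ shows that $\langle\mu^k,h(x^k)\rangle\to0$. If $\mu^k\to\bar\mu$, the limit of (7) then shows that $\bar\mu$ is a multiplier. □

### 3.2 Boundedness in the polyhedral case

**Proposition 2** *Let $F$ be maximal monotone and let $S^*$ be nonempty and bounded. Under (A) and (P), the sequence $\{x^k\}$ of Algorithm 1 or 2 is bounded.*

*Proof* Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$ along an infinite set, and apply Lemma 2. Along $J'$ we have $\|s^k\|=o(\|x^k\|)$, and so $\|d^k\|=o(\|x^k\|)$. For fixed $z\in S$ and $v\in F(z)$, (5) and (7) give
$$\langle v,x^k-z\rangle+\langle\mu^k,h(x^k)\rangle\le\|d^k\|\|p-z\|=o(\|x^k\|).$$
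It follows that $\langle v,u\rangle\le0$. It also follows that $\langle\mu^k,h(x^k)\rangle=O(\|x^k\|)$, so $\|h_+(x^k)\|=o(\|x^k\|)$ for both algorithms.

Take $x^*\in S^*$ and $t>0$. The point $x^*+tu$ is the limit of the convex combinations
$$\big(1-t/\|x^k\|\big)x^*+\big(t/\|x^k\|\big)x^k.$$
Hence it lies in $S_g$ and, by convexity of $h$, in $S_h$. Monotonicity and $\langle v,u\rangle\le0$ give
$$\langle v,z-x^*-tu\rangle\ge0\quad\text{for all }z\in S,\ v\in F(z).$$
This remains true when an element of $\mathcal N_S(z)$ is added to $v$. The sum $F+\mathcal N_S$ is maximal monotone, because $S$ meets $\operatorname{int}(\operatorname{dom}F)$ [14]. Hence $x^*+tu\in S^*$ for every $t>0$, a contradiction. □

### 3.3 Two geometric lemmas

The first lemma selects points well inside nested convex sets, with bounded total movement. Its proof follows the slicing idea of [1], using central slices only.

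**Lemma 3** *There is $\kappa$, depending only on $n$, with the following property. Let $D_1\supset\dots\supset D_N$ be nonempty compact convex subsets of a ball of radius $R$ in $\mathbb R^n$. Then there are points $z^j\in D_j$ such that $\sum_{j<N}\|z^{j+1}-z^j\|\le\kappa R$ and*
$$\ell(z^j)\ge3^{-n}\max_{D_j}\ell\quad\text{for every affine function }\ell\text{ that is nonnegative on }D_j. \tag{10}$$

*Proof* Let $\operatorname{wd}(D)$ be the sum of the widths of $D$ in the coordinate directions. We prove by induction on $n$ that (10) can be achieved with movement at most $\kappa_n\operatorname{wd}(D_1)$. Then $\kappa=2n\kappa_n$ suffices. For $n=0$ take $\kappa_0=0$.

Divide the indices into consecutive phases. Suppose that a phase starts at index $i$, and let $\lambda$ be the largest coordinate width of $D_i$. If $\lambda=0$, all remaining sets are the same singleton, and we select that point. Otherwise fix a coordinate attaining $\lambda$. The phase lasts as long as the width of $D_j$ in this coordinate is at least $3\lambda/4$.

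Let $\Pi$ be the hyperplane on which this coordinate equals the midpoint of its range over $D_i$. During the phase, $D_j$ has points at distance at least $\lambda/4$ from $\Pi$ on both sides, and all its points are within $\lambda/2$ of $\Pi$. So for each $x\in D_j$ there are $x'\in D_j$ and $\tau\in[1/3,1]$ with $\tau x+(1-\tau)x'\in\Pi$. Consequently
$$\max_{D_j\cap\Pi}\ell\ge\tfrac13\max_{D_j}\ell$$
for every affine $\ell$ that is nonnegative on $D_j$. Applying the induction hypothesis to the sets $D_j\cap\Pi$ gives (10) throughout the phase.

The movement within the phase is at most $\kappa_{n-1}n\lambda$, and the step to the next phase has length at most $n\lambda$. From the start of one phase to the start of the next, $\operatorname{wd}$ decreases by at least $\lambda/4$. In the last phase, $\lambda\le\operatorname{wd}(D_i)$. The values $\lambda$ therefore sum to at most $4\operatorname{wd}(D_1)$, and we can take $\kappa_n=4n(\kappa_{n-1}+1)$. □

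The second lemma strengthens Lemma 1 when the products are also bounded above.

**Lemma 4** *Let $K>0$, and let $a^1,\dots,a^r,b^1,\dots,b^r$ lie in the closed unit ball $\mathbb B$ of $\mathbb R^m$. Suppose that*
$$\langle a^i,b^i\rangle=-t_i<0,\qquad 0\le\langle a^l,b^i\rangle\le Kt_i\quad\text{for }i<l.$$
*Then, with $\bar t=\max_it_i$ and a constant $C$ depending only on $m$ and $K$,*
$$\sum_it_i\le C\,\bar t\,\big(1+\log(5/\bar t)\big).$$

*Proof* Fix $t\in(0,\bar t]$, noting that $\bar t\le1$. Keep only the $r(t)$ indices with $t_i\ge t$, and renumber them. Put
$$P_i=\operatorname{conv}\{a^i,\dots,a^{r(t)}\}+(t/4)\mathbb B,\qquad \tau=1/(2K+3).$$
On $P_{i+1}$ we have $\langle\cdot,b^i\rangle\ge-t_i/4$. On the subset $a^i+\tau(P_i-a^i)$ of $P_i$ we have
$$\langle\cdot,b^i\rangle\le-t_i+\tau(K+5/4)t_i\le-t_i/2.$$
These two subsets of $P_i$ are disjoint, so $\operatorname{vol}P_{i+1}\le(1-\tau^m)\operatorname{vol}P_i$. The last set $P_{r(t)}$ is a ball of radius $t/4$, and $P_1\subset(5/4)\mathbb B$. Therefore
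$$r(t)\le1+m\tau^{-m}\log(5/t)\le C\log(5/t),\qquad C=1+m\tau^{-m}.$$
Finally, $\sum_it_i=\int_0^{\bar t}r(t)\,dt$. □

### 3.4 Boundedness from solvability

The next proposition needs no constraint qualification beyond what makes the master problems well defined.

**Proposition 3** *Let $F$ be maximal monotone and let $S^*\ne\emptyset$. Under (R), the sequence $\{x^k\}$ of Algorithm 1 is bounded.*

*Proof* The hypotheses are preserved by the change of variables $x\mapsto Q^{1/2}(x-x^*)$, where $x^*\in S^*$. So assume that $Q$ is the identity and that $0$ solves (1), with associated $w^*\in F(0)$. Enlarge $B$ so that it is centered at $0$ and contains $x^0$ and $y^0$.

*Step 1: the columns used by the master problems.* Apply Carathéodory's theorem to $x^j\in\operatorname{conv}X^j$, $j\ge1$, and merge the columns that lie in $B$. This gives a convex combination
$$x^j=\pi_{j0}b^j+\sum_{k\in I_j}\pi_{jk}y^k. \tag{11}$$
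Here $b^j\in B\cap\operatorname{conv}X^j$, $\pi_{j0}\ge0$, $I_j\subset\{1,\dots,j-1\}$ and $|I_j|\le n+1$. For $k\in I_j$ we have $\pi_{jk}>0$ and $y^k\notin B$. Let $\mathcal I=\bigcup_jI_j$.

The sets $X^j$ are nested and $x^j\in S$. Hence (3), (5) and (11) give, for $l\ge j\ge1$ and $k\in I_j$,
$$0\le\sigma_l(x^j)\le\langle w^l,x^j-x^l\rangle\le\langle w^j,x^j-x^l\rangle,\qquad 0\le\pi_{jk}\sigma_l(y^k)\le\sigma_l(x^j). \tag{12}$$

Let $V\subset\mathbb R^{n+1}$ be the span of the vectors $(1,x^j)$, $j\ge1$, and $(1,y^k)$, $k\in\mathcal I$. Let $a^l$ be the orthogonal projection of $(-\langle g^l,x^l\rangle,g^l)$ onto $V$. Then $\sigma_l(z)=\langle a^l,(1,z)\rangle$ whenever $(1,z)\in V$. Choose a basis of $V$ among the spanning vectors. By (12), the product of $a^l$ with each basis vector is $O(1+\|x^l\|)$ for large $l$. Hence $\|a^l\|=O(1+\|x^l\|)$.

For $k\in\mathcal I$, put $\delta_k=\max\{-\Delta_k,0\}$. Inequality (2) with $z=x^k$ and monotonicity of $T^k$ give
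$$\|s^k\|^2\le\delta_k+\|e^k\|\|s^k\|. \tag{13}$$
Since $\Delta_k=\langle a^k,(0,s^k)\rangle$, it follows that $\|s^k\|\le\|a^k\|+\|e^k\|$. So there is $M\ge1$ such that
$$\|a^k\|\le M(1+\|x^k\|),\qquad\|(1,y^k)\|\le M(1+\|x^k\|)\qquad\text{for }k\in\mathcal I. \tag{14}$$
If $\mathcal I$ is infinite, apply Lemma 1 to these vectors divided by $1+\|x^k\|$. This gives $\delta_k/(1+\|x^k\|)^2\to0$ along $\mathcal I$. Whether or not $\mathcal I$ is infinite, we conclude that
$$\sup\{\delta_k:\ k\in\mathcal I,\ 1+\|x^k\|\le R\}=o(R^2)\quad\text{as }R\to\infty, \tag{15}$$
where an empty supremum is zero.

*Step 2: moving centers.* Suppose that $\{x^k\}$ is unbounded. Then there are indices $N$ with $\|x^N\|=\max_{j\le N}\|x^j\|$ for which $R=1+\|x^N\|$ is arbitrarily large. Fix such an $N$. All constants below are independent of $N$.

Let $z^1,\dots,z^N$ be given by Lemma 3 for the sets $D_j=\operatorname{conv}\{x^j,\dots,x^N\}$. Put
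$$\theta=\frac1{4+8M\kappa},\qquad\gamma=3^{-n}\theta,\qquad c^j=\theta z^j,\qquad W_j=\max_{j\le l\le N}\sigma_l(x^j).$$
Then $c^j\in S$, $\|c^j\|\le\theta R$, $W_j\ge0$ and $W_N=0$. The centers $c^j$ have the following property.

> $(\ast)$ If $\ell$ is affine and $\ell(z)\ge\langle v,x^j-z\rangle$ for all $z\in S$ with $\|z\|\le R$ and all $v\in F(z)$, then $\ell(c^j)\ge\gamma W_j$.

Indeed, (12) gives $\ell(x^l)\ge\sigma_l(x^j)\ge0$ for $j\le l\le N$. Thus $\ell(z^j)\ge3^{-n}W_j$ by (10). Since $\ell(0)\ge\langle w^*,x^j\rangle\ge0$, property $(\ast)$ follows.

*Step 3: a recursion.* We claim that there are a constant $\Gamma>0$ and numbers $E_1,\dots,E_N$, with $E_N=(1-\theta)^2\|x^N\|^2$, such that
$$E_j\le\pi_{j0}(\theta^2R^2+\Gamma R)+\sum_{k\in I_j}\pi_{jk}\big(E_k+\eta_{jk}+\Gamma\delta_k\big)-2\gamma W_j, \tag{16}$$
where $\eta_{jk}=4MR\|c^j-c^k\|+\Gamma R\|e^k\|$.

We use three estimates, for $j\le N$ and $k\in I_j$. Put $u^k=v^k-s^k\in T^k(y^k)$. First, (2) and (14) give, for $z\in S$ with $\|z\|\le R$,
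$$\begin{aligned}\|y^k-z\|^2&\le\|x^k-z\|^2+2\langle s^k,y^k-z\rangle\\&\le\|x^k-z\|^2-2\langle u^k,y^k-z\rangle+4MR\|e^k\|.\end{aligned} \tag{17}$$
Second, for $\|p\|\le MR$,
$$\|p-c^j\|^2\le\|p-c^k\|^2+4MR\|c^j-c^k\|. \tag{18}$$
Third, for $z\in S$,
$$\langle H^k(y^k)^\top\mu^k,y^k-z\rangle\ge\langle h'(x^k)^\top\mu^k,s^k\rangle\ge-\delta_k-\langle w^k,s^k\rangle. \tag{19}$$
The second inequality in (19) is just $\Delta_k\ge-\delta_k$. If $H^k\equiv h'(x^k)$, the first follows from
$$\langle h'(x^k)^\top\mu^k,x^k-z\rangle\ge\langle\mu^k,h(x^k)-h(z)\rangle\ge0.$$
If $H^k=h'$, the left side of (19) is at least $\langle\mu^k,h(y^k)-h(z)\rangle\ge\langle\mu^k,h(y^k)-h(x^k)\rangle$, and convexity of $h$ completes the estimate.

*Case (R1).* Set $E_j=\|x^j-c^j\|^2-2\gamma W_j$. Take $z\in S$ and $v=v_G+v_\varphi$, with $v_G\in G(z)$ and $v_\varphi\in\partial\varphi(z)$. For any $\xi\in\partial\varphi(y^k)$,
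$$\langle w_G^k,y^k-z\rangle\ge\langle w_G^k,s^k\rangle+\langle v_G,x^k-z\rangle,$$
$$\langle\xi,y^k-z\rangle\ge\varphi(y^k)-\varphi(z)\ge\langle\xi^k,s^k\rangle+\langle v_\varphi,x^k-z\rangle.$$
Adding these to (19) gives $\langle u^k,y^k-z\rangle+\delta_k\ge\langle v,x^k-z\rangle$. By $(\ast)$ at index $k$, and by (17),
$$\|y^k-c^k\|^2\le E_k+2\delta_k+4MR\|e^k\|.$$
Now apply convexity of $\|\cdot-c^j\|^2$ to (11). Using (18) and $\|b^j-c^j\|^2\le\theta^2R^2+O(R)$, we obtain (16).

*Case (R2).* Set $E_j=\|x^j-c^j\|^2$, and let $L$ be a Lipschitz constant of $F$ on $S_g$. Fix $j$, and take $z\in S$ with $\|z\|\le R$. Consider the affine function
$$\psi(y)=\langle F(z),y-z\rangle-\langle w^j,y-x^j\rangle.$$
For $k\in I_j$, (12) gives $\langle w^j,x^k-x^j\rangle\ge0$, and therefore
$$\langle w^k,s^k\rangle\le\langle w^j,y^k-x^j\rangle+L\|x^k-x^j\|\|s^k\|.$$
Together with (19) and monotonicity of $F$, this yields
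$$\psi(y^k)\le\langle u^k,y^k-z\rangle+\delta_k+L\|x^k-x^j\|\|s^k\|.$$
We also have $\langle w^j,x^0-x^j\rangle\ge0$ and $\|w^j\|\le\|F(0)\|+LR$. Hence, for a constant $M'$,
$$\psi(b^j)\le\langle F(b^j),b^j-z\rangle+\langle w^j,x^0-b^j\rangle\le M'R.$$
Averaging according to (11) shows that the affine function
$$\ell(z)=\pi_{j0}M'R+\sum_{k\in I_j}\pi_{jk}\Big(\langle u^k,y^k-z\rangle+\delta_k+L\|x^k-x^j\|\|s^k\|\Big)$$
satisfies $\ell(z)\ge\psi(x^j)=\langle F(z),x^j-z\rangle$. By $(\ast)$, $\ell(c^j)\ge\gamma W_j$.

The variance identity for (11) gives
$$E_j\le\pi_{j0}\|b^j-c^j\|^2+\sum_{k\in I_j}\pi_{jk}\big(\|y^k-c^j\|^2-\|y^k-x^j\|^2\big).$$
Insert (17) with $z=c^j$, and use $\ell(c^j)\ge\gamma W_j$. We obtain
$$\begin{aligned}E_j+2\gamma W_j\le{}&\pi_{j0}\big(\|b^j-c^j\|^2+2M'R\big)\\&+\sum_{k\in I_j}\pi_{jk}\big(\|x^k-c^j\|^2+2\delta_k+4MR\|e^k\|\big)\\&+\sum_{k\in I_j}\pi_{jk}\big(2L\|x^k-x^j\|\|s^k\|-\|y^k-x^j\|^2\big).\end{aligned}$$
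Since $\|x^k-x^j\|\le\|y^k-x^j\|+\|s^k\|$, each bracket in the last sum is at most $(L^2+2L)\|s^k\|^2$. By (13) and (14), $\|s^k\|^2\le\delta_k+2MR\|e^k\|$. Applying (18) with $p=x^k$ now proves (16).

*Step 4: following a chain of columns.* Put $K=(n+1)\Gamma/(2\gamma)$. Call a pair $(k,j)$ with $k\in I_j$ *critical* if $K\pi_{jk}\delta_k>W_j$.

In (16), the terms $\Gamma\pi_{jk}\delta_k$ of the noncritical pairs sum to at most $2\gamma W_j$. After cancelling them, the right side is a convex combination. So at least one of the following holds:

- $E_j\le\theta^2R^2+\Gamma R$;
- $E_j\le E_k+\eta_{jk}$ for a noncritical pair $(k,j)$;
- $E_j\le E_k+\eta_{jk}+\Gamma\delta_k$ for a critical pair $(k,j)$.

Start from $j=N$, and pass from $j$ to such a $k<j$ until the first alternative holds. This produces indices $j_0<\dots<j_r=N$. Let $\mathcal C$ be the set of those $j_i$, $i<r$, for which $(j_i,j_{i+1})$ is critical. Summing along the chain and using Lemma 3, we get
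$$E_N\le\theta^2R^2+4M\kappa\theta R^2+\Gamma R\Big(1+\sum_k\|e^k\|\Big)+\Gamma\sum_{k\in\mathcal C}\delta_k. \tag{20}$$

Take $k=j_i\in\mathcal C$ and put $j=j_{i+1}$. Then $\delta_k>0$, so $\sigma_k(y^k)=-\delta_k$. Every $l\in\mathcal C$ with $l>k$ satisfies $j\le l\le N$. Hence, by (12),
$$0\le\sigma_l(y^k)\le W_j/\pi_{jk}\le K\delta_k.$$
If $\mathcal C$ is nonempty, (14) shows that Lemma 4 applies to the vectors $a^k/(MR)$ and $(1,y^k)/(MR)$, $k\in\mathcal C$, with $t_k=\delta_k/(MR)^2$. By (15), $\max_{k\in\mathcal C}t_k\to0$ as $R\to\infty$. Consequently $\sum_{k\in\mathcal C}\delta_k=o(R^2)$.

Divide (20) by $R^2$ and let $R\to\infty$. We obtain $(1-\theta)^2\le\theta^2+4M\kappa\theta$, that is,
$$1\le(2+4M\kappa)\theta=\tfrac12 .$$
This contradiction completes the proof. □

### 3.5 The convergence theorem

**Theorem 1** *Let $\{(x^k,\mu^k,y^k)\}$ be generated by Algorithm 1 or 2. Assume (A), and either (C) or (P).*

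1. *Every accumulation point of $\{x^k\}$ solves (1). For every accumulation point $(\bar x,\bar\mu)$ of $\{(x^k,\mu^k)\}$, the vector $\bar\mu$ is a multiplier for $\bar x$. If $\{x^k\}$ is bounded, then*
$$\Delta_k\to0,\qquad\|y^k-x^k\|\to0,\qquad\operatorname{dist}(x^k,S^*)\to0, \tag{21}$$
*and, under (C), the whole sequence $\{(x^k,\mu^k,y^k)\}$ is bounded.*
2. *Let $F$ be maximal monotone, and let Algorithm 1 be run under (R). If (1) has a solution, then $\{x^k\}$ is bounded and (21) holds. Otherwise $\|x^k\|\to\infty$.*
3. *Let $F$ be maximal monotone, let (P) hold, and let $S^*$ be nonempty and bounded. Then $\{x^k\}$ is bounded and (21) holds, for either algorithm.*

*Proof* The statements about accumulation points follow from Proposition 1. If $\{x^k\}$ is bounded, every subsequence has a convergent subsequence, so the same proposition gives (21). Then $\{y^k\}$ is bounded, and so is $\{\mu^k\}$ under (C)(i).

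If $S^*=\emptyset$, then $\{x^k\}$ has no accumulation point, so $\|x^k\|\to\infty$. The remaining assertions follow from Propositions 2 and 3. □

For the standard implementations, every hypothesis can be checked before the method is run.

**Corollary 1** *Let $F$ be maximal monotone and let (1) be solvable. Run Algorithm 1 without additional columns, with summable errors and a fixed symmetric positive definite $Q_k=Q$. Let $\nu^k\equiv\mu^k$, and let $H^k\equiv h'(x^k)$ or $H^k=h'$. Use one of the following choices throughout:*

- *(a) $F^k\equiv\{w^k\}$;*
- *(b) $F^k=F$, where $F$ is single-valued and Lipschitz continuous on $S_g$;*
- *(c) $F^k=F$, where $F$ is the subdifferential of a closed proper convex function.*

*Then $\{x^k\}$ is bounded. If $h(x^0)<0$, then $\{(x^k,\mu^k,y^k)\}$ is bounded and (21) holds. In cases (a) and (b), (21) also holds without strict feasibility if $S_g$ is polyhedral and $h$ is affine.*

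*Proof* Conditions (R) and (A) hold, so Proposition 3 applies. As noted in Section 2.2, (C) holds if $h(x^0)<0$. In the last situation, $v^k-g^k$ equals $Qs^k$ or $F(y^k)-F(x^k)+Qs^k$, so (P) holds. Apply Theorem 1. □

## 4 Examples of divergence

In all the examples, $h\equiv-1$ and $\mu^k=0$. The first shows that the boundedness assumption cannot simply be deleted from [11, Theorem 1] if accumulation points are to exist.

**Example 1 (general approximations).** Let $S_g=\mathbb R^2$ and $F(x)=(0,x_2)$, so that $S^*=\mathbb R\times\{0\}$. Put
$$z_k=(k+1)^{-1/2},\qquad\tau_k=\sqrt{(z_k-z_{k+1})z_{k+1}/2},\qquad s^k=(\tau_k,\,z_{k+1}-z_k).$$
Define $x^0=(0,1)$, $x^{k+1}=x^k+s^k$ and $p^k=(-\tau_k,-z_{k+1})$. Then $\langle p^k,s^k\rangle=\tau_k^2$. With $\chi$ the projection of $\mathbb R$ onto $[0,1]$, let
$$F^k(x)=F(x^k)+\chi\big(\langle p^k,x-x^k\rangle/\tau_k^2\big)\,p^k .$$
Each $F^k$ is monotone and Lipschitz continuous, and its oscillation $\|p^k\|$ tends to zero. The family is therefore uniformly equicontinuous.

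Take $Q_k$ equal to the identity, $e^k=0$ and no additional columns. Since $F^k(x^{k+1})+s^k=0$, the subproblem returns $y^k=x^{k+1}$. This column has the smallest second coordinate, so it solves the master problem. But $\tau_k\sim1/(2k)$, and hence $\|x^k\|\to\infty$.

Conditions (A), (C) and (P) all hold, the last with $\omega(t)$ a multiple of $\sqrt t$. Thus (R) cannot be omitted from item 2 of Theorem 1, nor boundedness of $S^*$ from item 3.

On the same problem, take the constant approximation, $Q$ equal to twice the identity, and $e^k=(-2/(k+1),0)$. Each iteration then halves $x_2$ and increases $x_1$ by $1/(k+1)$. So summability in (R) cannot be weakened to $e^k\to0$.

**Example 2 (additional columns).** Let $S_g$ be the cone of symmetric positive semidefinite $2\times2$ matrices, with the Frobenius inner product. Let $F(x)=\operatorname{diag}(1-x_{22},\,x_{11})$. This mapping is affine and monotone, and $\langle F(x),x\rangle=x_{11}$. Hence the solution set $S^*=\{\operatorname{diag}(0,t):0\le t\le1\}$ is bounded. For $t>0$, put
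$$x(t)=\begin{pmatrix}t&\sqrt{8t}\\ \sqrt{8t}&8\end{pmatrix},\qquad r=\sqrt{(t-1/2)^2+8t}.$$
With the constant approximation, the identity metric and no errors, the subproblem at $x(t)$ returns the projection $y(t)$ of $x(t)-F(x(t))$ onto $S_g$. The latter matrix has eigenvalues $15/2\pm r$. For large $t$ this gives
$$y(t)_{22}=\frac{15/2+r}{2r}\,\Big(r-t+\frac12\Big)\longrightarrow2 .$$
Choose $t_0$ so that $y(t)_{22}>1$ for $t\ge t_0$, and start from $x(t_0)$. Observe that
$$\langle F(x(t)),z-x(t)\rangle=t(z_{22}-1)-7z_{11}.$$
At iteration $k$, all existing columns $z$ have $z_{22}>1$. So this expression is nonnegative on them for a sufficiently large $t=t_{k+1}\ge t_k+1$. If $x(t_{k+1})$ is added as a column, it solves the next master problem. The resulting iterates diverge.

Thus polyhedrality cannot be omitted from item 3 of Theorem 1, nor the bound on additional columns from (R).

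**Example 3 (infinite dimension).** Let $u_0,u_1,\dots$ be an orthonormal basis of a Hilbert space. Put $x^k=u_0+\dots+u_k$ and $w^k=-u_{k+1}$. Then $\langle w^k,x^k\rangle=0$, and $\langle w^k-w^j,x^k-x^j\rangle=1$ for $j\ne k$. The pairs $(x^k,w^k)$ and $(0,0)$ therefore form a monotone set.

Every monotone set in a Hilbert space has a maximal monotone extension with range in the closed convex hull of the original range. Also, a maximal monotone mapping with bounded range is defined everywhere. Both facts follow from [2, Chapter II], applied to the inverse mapping. Let $F$ be such an extension, and let $S_g$ be the whole space. Then $0\in S^*$.

The constant approximation with the identity metric gives $y^k=x^{k+1}$. This point solves the master problem, since $w^{k+1}$ is orthogonal to all current columns. Yet $\|x^k\|=\sqrt{k+1}$. So Proposition 3 depends on finite dimensionality.

## Concluding remarks

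For maximal monotone problems and the fixed-metric subproblems of (R), the master solutions of Algorithm 1 are bounded as soon as a solution exists. With polyhedral $S_g$ and a nonempty bounded solution set, boundedness extends to both algorithms and to the much wider class of subproblems allowed by (A) and (P).

Two questions are not settled here. The first is whether solvability alone suffices for variable metrics and general uniformly Lipschitz approximations; those of Example 1 are not uniformly Lipschitz. The second is convergence to a single point. We prove that the distance to $S^*$ tends to zero, which gives convergence of the whole sequence when the solution is unique.

## References

1. N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos and S.W. Umboh. Nested convex bodies are chaseable. arXiv:1707.05527, 2017.
2. H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam, 1973.
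3. E. Çelebi and J.D. Fuller. Master problem approximations in Dantzig–Wolfe decomposition of variational inequality problems with applications to two energy market models. *Computers & Operations Research*, 2013. DOI 10.1016/j.cor.2013.05.012.
4. W. Chung and J.D. Fuller. Subproblem approximation in Dantzig–Wolfe decomposition of variational inequality models with an application to a multicommodity economic equilibrium model. *Operations Research*, 58:1318–1327, 2010.
5. G.B. Dantzig and P. Wolfe. The decomposition algorithm for linear programs. *Econometrica*, 29:767–778, 1961.
6. R. Díaz Millán, T.T. Lu and J. Ugon. Conditional gradient methods on unbounded feasible regions. arXiv:2607.25594, 2026.
7. J.D. Fuller and W. Chung. Dantzig–Wolfe decomposition of variational inequalities. *Computational Economics*, 25:303–326, 2005.
8. M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
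9. M. Jardim, C. Sagastizábal and M. Solodov. A Dantzig–Wolfe decomposition method for quasi-variational inequalities. arXiv:2505.08108, 2025.
10. T. Larsson, A. Migdalas and M. Patriksson. A generic column generation principle: derivation and convergence analysis. *Operational Research*, 15:163–198, 2015.
11. J.P. Luna, C. Sagastizábal and M. Solodov. A class of Dantzig–Wolfe type decomposition methods for variational inequality problems. *Mathematical Programming*, 143:177–209, 2014.
12. A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
13. R.T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Mathematical Journal*, 16:397–407, 1969.
14. R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149:75–88, 1970.
15. R.T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.
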